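# The Number of Failing Regularization Stages in Randomly Perturbed Bilevel Programming Problems with Non-Unique Lower Level Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex lower level problem with non-unique solutions can be regularized by adding $\alpha\|x\|^2$ and halving $\alpha$ repeatedly. We say that a stage of this process fails if the global optimal value of the regularized bilevel problem exceeds the optimistic value by more than $\varepsilon$. It is possible that all stages fail. We determine how many do so after one Gaussian linear term, of arbitrarily small standard deviation $\sigma>0$, has been added to the lower level objective. Both values then refer to the perturbed problem.

Let the data be continuous, the leader's feasible set compact, and Slater's condition satisfied. Let the follower's feasible sets lie in the ball of radius $R$ about $0\in\mathbb R^n$, and let the leader's objective be $L$-Lipschitz in the follower's variable, with oscillation at most $LR$. Start with $\alpha\le\sigma/(nR)$, and let $\kappa=LR/\varepsilon\ge96$. Then the worst-case expected number of failing stages has the exact order $n\log^2(2\kappa^2/n)$ for $n\le\kappa^2$, and $\kappa^2\log(2n/\kappa^2)$ for $n\ge\kappa^2$. The failures can occur arbitrarily late, so this class of problems admits no uniform rate of convergence.

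**Keywords:** bilevel programming, parametric optimization, Tikhonov regularization, random perturbation, entropy

## 1. Introduction

In a bilevel programming problem a leader chooses $y\in Y\subseteq\mathbb R^m$, a follower answers with an optimal solution $x\in\mathbb R^n$ of a second problem, and the leader pays $F(x,y)$. We consider convex lower level problems

$$
\begin{cases} f(x,y)-a^Tx+\alpha\|x\|^2\to\min\limits_x\\ g(x,y)\le0,\end{cases}\tag{1}
$$

where $a\in\mathbb R^n$ is a perturbation and $\alpha\ge0$ a regularization parameter. Let $\Psi_\alpha(y,a)$ be the solution set of (1), and put

$$
v_\alpha(a)=\min_{x,y}\{F(x,y):y\in Y,\ x\in\Psi_\alpha(y,a)\}.\tag{2}
$$

Then $v_0(a)$ is the optimistic value, which presupposes that the follower resolves ties in the leader's favor. For $\alpha>0$ the answer $x_\alpha(y,a)$ is unique, and no cooperation is involved.

Dempe [5] treats the regularized problem, with $a=0$, by a bundle algorithm whose prototype runs through the stages $\alpha_s=2^{-s}\alpha_0$. He shows that limit points are feasible and, under a strong second order condition, stationary. That they also have a good objective value is left as a hope.

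Related regularizations are studied in [6, 11]. The limits can be interpreted as subgame perfect equilibria, but they need not be optimistic solutions [2, 13]. Recent convergence results assume local second order conditions or local agreement of the optimistic and pessimistic objectives [15], assume a recovery sequence [8], or pass to a relaxed formulation [14]. Random linear perturbations have been used to obtain regularity conditions almost everywhere [9, 16]. We know of no general quantitative comparison of $v_\alpha$ with $v_0$.

In this paper we ask at how many stages the regularized follower serves the leader noticeably worse than a cooperative one. Stage $s$ is said to *fail* if $v_{\alpha_s}(a)>v_0(a)+\varepsilon$, and $N_\varepsilon(a)$ denotes the number of failing stages $s\ge0$. The perturbation $a$ is Gaussian and is drawn only once. Under the assumptions listed in the abstract, we show that the largest possible expectation of $N_\varepsilon$ lies between two absolute multiples of

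$$
\Phi(n,\kappa)=\begin{cases}n\log^2(2\kappa^2/n),& n\le\kappa^2,\\ \kappa^2\log(2n/\kappa^2),& n\ge\kappa^2,\end{cases}\qquad \kappa=\frac{LR}{\varepsilon}.\tag{3}
$$

The bound does not involve the lower level objective, the number of constraints, the leader's dimension, or any regularity of the data with respect to $y$. The size of the perturbation only determines where the count starts. For fixed accuracy, the dependence on the follower's dimension is exactly logarithmic.

The result concerns global optimal values, not the stationary points that a bundle method delivers. It compares with $v_0(a)$, not with $v_0(0)$. It is also one-sided, and necessarily so (Example 4.4).

The proof regards the cooperative answer as a message of limited information content, which has to be shared among all the scales $\alpha_s$. Counting scales by entropy is a familiar idea, see e.g. [17]. We also use Föllmer's time reversal [7]. Its use for transport inequalities, and the gain from the martingale property of its drift, are known from [10, 12].

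## 2. Properties of the regularized problem

Throughout, $Y$ is nonempty and compact and $F,f,g_1,\dots,g_p$ are continuous. We put $K(y)=\{x:g(x,y)\le0\}$ and assume, with constants $L,R>0$:

**(C)** For each $y\in Y$ the functions $f(\cdot,y)$ and $g_i(\cdot,y)$ are convex, and $\|x\|\le R$ on $K(y)$.

**(MF)** For each $y\in Y$ there is a point $\bar x$ with $g(\bar x,y)<0$.

**(L)** For each $y\in Y$ the function $F(\cdot,y)$ is $L$-Lipschitz on $K(y)$. The values $F(x,y)$ with $y\in Y$, $x\in K(y)$ lie in an interval of length $\Delta$.

By (C) and (MF), the map $(\alpha,y,a)\mapsto\Psi_\alpha(y,a)$ has a closed graph for $\alpha\ge0$ [1]. Hence the minimum in (2) is attained, $v_0$ is lower semicontinuous, and

$$
\liminf_{\alpha\searrow0}v_\alpha(a)\ge v_0(a).\tag{4}
$$

Without a perturbation this inequality can be strict.

**Example 2.1.** Take the lower level problem of [5, Example 2.2], that is $f=xy$ and $K(y)=[-1,1]$. Let $Y=[0,1]$ and $F=-x$. Then $v_0(0)=-1$, whereas $v_\alpha(0)=0$ for all $\alpha>0$. For $a=0$ and $\varepsilon<1$, every stage fails. □

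The upper bound rests on the following two properties.

**Lemma 2.2.** *Let $\alpha>0$.*

1. *The function $v_\alpha$ is Lipschitz continuous with constant $L/(2\alpha)$.*
2. *If $y\in Y$ and $x\in\Psi_0(y,a)$, then $v_\alpha(a+2\alpha x)\le F(x,y)$.*

**Proof:** The point $x_\alpha(y,a)$ is the value at $a/(2\alpha)$ of a proximal mapping, and such mappings are nonexpansive. Together with (L) this gives the first assertion.

For the perturbation $a+2\alpha x$, the objective of (1) at a point $z$ equals $f(z,y)-a^Tz+\alpha\|z-x\|^2$ up to a constant. It is minimized on $K(y)$ by $z=x$. Thus $x_\alpha(y,a+2\alpha x)=x$. □

The second assertion holds with the same $x$ for all $\alpha$. A failing stage is therefore a scale at which $v_\alpha$ distinguishes $a$ from $a+2\alpha x$.

## 3. Two estimates for Gaussian smoothing

We write $h$ for differential entropy, $I$ for mutual information and $D(\cdot\|\cdot)$ for relative entropy, and use their standard properties [4]. Let $\gamma$ be the normal distribution on $\mathbb R^n$ with mean $a^0$ and covariance $\sigma^2$ times the unit matrix.

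Let $Z$ be a random vector with finite second moment, $U$ a further random vector, and $(B_t)$ a standard Brownian motion in $\mathbb R^n$ independent of $(Z,U)$. For $t>0$ put

$$
u_t=-\frac1t\,\mathbb E[B_t\mid Z+B_t,U],\qquad J(t;Z|U)=\mathbb E\|u_t\|^2\le\frac nt .
$$

If $p_t$ is the conditional density of $Z+B_t$ given $U$, then $u_t=\nabla\log p_t(Z+B_t)$. So $J$ is the conditional Fisher information, and de Bruijn's identity [4, Theorem 17.7.2] reads

$$
h(Z+B_{t'}|U)-h(Z+B_t|U)=\frac12\int_t^{t'}J(r;Z|U)\,dr,\qquad0<t<t'.\tag{5}
$$

Let $\mathcal F_t$ be generated by $U$ and by $Z+B_r$, $r\ge t$. The increments of $B$ after time $t$ are independent of $(Z,U,B_t)$, so $u_t=-\mathbb E[B_t/t\mid\mathcal F_t]$. For $t<t'$, the conditional expectation of $B_t/t$ given $Z$, $U$ and $(B_r)_{r\ge t'}$ is $B_{t'}/t'$. Consequently

$$
\mathbb E[u_t\mid\mathcal F_{t'}]=u_{t'},\qquad\mathbb E[B_t-B_{t'}\mid\mathcal F_{t'}]=(t'-t)u_{t'}.\tag{6}
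$$

In particular, $J$ is nonincreasing in $t$.

The first lemma bounds the effect of smoothing on a bounded Lipschitz function.

**Lemma 3.1.** *Let $T$ take finitely many values, and let $B$ be independent of $(Z,T)$. For each value of $T$, let $\psi(\cdot,T):\mathbb R^n\to[0,1]$ be Lipschitz continuous with constant $\ell>0$. Put $\Theta(t)=\mathbb E\,\psi(Z+B_t,T)^2$. Then, for $\tau>0$,*

$$
\Big(\sqrt{\Theta(\tau)}-\sqrt{\Theta(0)}\Big)^2\le\frac52\int_0^\tau\min\{\ell^2t,1\}\,J(t;Z|T)\,dt.
$$

**Proof:** Take $U=T$ above and abbreviate $J(t)=J(t;Z|T)$. Fix $\theta>0$ and set

$$
\tilde B_t=B_t-B_\theta-\int_t^\theta u_r\,dr,\qquad0\le t\le\theta .
$$

The integral converges in $L^2$, also for $t=0$, since $J(r)\le n/r$. The process $\tilde B$ is continuous and adapted to $(\mathcal F_t)$. By (6) it is a martingale as $t$ runs from $\theta$ down to $0$, and it has the quadratic covariation of Brownian motion. By Lévy's theorem, $\tilde B_0$ is distributed as $B_\theta$ and is independent of $\mathcal F_\theta$. Hence, for

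$$
Z'=Z+B_\theta+\tilde B_0=Z-\int_0^\theta u_r\,dr,
$$

the pair $(Z',T)$ has the law of $(Z+B_{2\theta},T)$. By (6), $\mathbb E\,u_r^Tu_{r'}=J(\max\{r,r'\})$, so that $\mathbb E\|Z-Z'\|^2=2\int_0^\theta tJ(t)\,dt$. The triangle inequality in $L^2$ gives

$$
\Big(\sqrt{\Theta(2\theta)}-\sqrt{\Theta(0)}\Big)^2\le2\int_0^\theta\ell^2tJ(t)\,dt.\tag{7}
$$

Next let $0<t_1<t_2$ and $t'=(t_1+t_2)/2$. Let $P_i$ be the law of $(T,Z+B_{t'},Z+B_{t_i})$, $i=1,2$, and let $\varphi$ be the density of $B_{t'-t_1}$. Given $T$, the densities of $P_1$ and $P_2$ at $(z',z)$ are $p_{t_1}(z)\varphi(z'-z)$ and $p_{t'}(z')\varphi(z-z')$. Since $\varphi$ is even,

$$
D(P_1\|P_2)=h(Z+B_{t'}|T)-h(Z+B_{t_1}|T).
$$

Using $0\le\psi\le1$, the bound of the squared Hellinger distance by relative entropy, and (5), we get

$$
\Big(\sqrt{\Theta(t_2)}-\sqrt{\Theta(t_1)}\Big)^2\le\int\big(\sqrt{dP_1}-\sqrt{dP_2}\big)^2\le D(P_1\|P_2)\le\frac12\int_{t_1}^{t_2}J(t)\,dt.\tag{8}
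$$

Now choose $2\theta=t_1=\min\{\tau,\ell^{-2}\}$ and $t_2=\tau$, omitting (8) if $t_1=t_2$. The assertion follows from (7), (8) and the inequality $(\sqrt{2b}+\sqrt{c/2})^2\le\frac52(b+c)$. □

The second lemma shows that all scales draw on one common budget. From now on, $\beta_s=2\alpha_s=2^{-s}\beta_0$.

**Lemma 3.2.** *Let $a$ have a law $\mu$ with $D(\mu\|\gamma)<\infty$. Let $W$ and $T$ be Borel functions of $a$ such that $W\in\mathbb R^n$, $\|W\|\le R$, and $T$ takes at most $M$ values. Then, for each $r>0$,*

$$
\sum_{s=0}^\infty\beta_s^2r\;J(2\beta_s^2r;\,a+\beta_sW\,|\,T)\le\frac83\,\Gamma(r),
$$

*where*

$$
\Gamma(r)=\frac n2\log\Big(1+\frac{R^2}{nr}\Big)+\log M+D(\mu\|\gamma)+\frac{n\beta_0^2r}{2\sigma^2}.
$$

**Proof:** Finite relative entropy implies that $m_2=\mathbb E\|a-a^0\|^2$ is finite. Let $G$ be standard normal and independent of $(a,B)$. Put $t_s=\beta_s^2r$ and $U=(T,W+\sqrt r\,G)$.

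The vector $\xi=B_{t_s}+\beta_s\sqrt r\,G$ is independent of $a$ and distributed as $B_{2t_s}$, and $\mathbb E[B_{t_s}\mid a,\xi]=\xi/2$. For $V=a+\beta_sW+\xi$ this yields

$$
\frac1{2t_s}\mathbb E[\xi\mid V,T]=\frac1{t_s}\mathbb E[B_{t_s}\mid V,T].
$$

The pair $(V,T)$ is a function of $(a+B_{t_s},U)$. By Jensen's inequality,

$$
J(2t_s;a+\beta_sW|T)\le J(t_s;a|U).
$$

As $J$ is nonincreasing and $t_{s+1}=t_s/4$, we have $t_sJ(t_s;a|U)\le\frac43\int_{t_{s+1}}^{t_s}J(t;a|U)\,dt$. By (5), the sum over $s<S$ is therefore at most

$$
\frac83\big(h(a+B_{t_0}|U)-h(a+B_{t_S}|U)\big)\le\frac83\big(h(a+B_{t_0})-h(a)+I(a;U)\big).
$$

Here we used $h(a+B_t)\ge h(a)$ and $I(a+B_t;U)\le I(a;U)$.

The chain rule and the capacity bound for the Gaussian channel give

$$
I(a;U)\le\frac n2\log\Big(1+\frac{R^2}{nr}\Big)+\log M.
$$

Finally,

$$
h(a)=\frac n2\log(2\pi\sigma^2)+\frac{m_2}{2\sigma^2}-D(\mu\|\gamma),\qquad h(a+B_{t_0})\le\frac n2\log(2\pi\sigma^2)+\frac{m_2+nt_0}{2\sigma^2},
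$$

the latter because relative entropy with respect to $\gamma$ is nonnegative. Insert these bounds and let $S\to\infty$. □

## 4. The prototype algorithm

We investigate the following idealized form of the prototype in [5].

**Perturbed prototype algorithm:**

*Step 1:* Select $\sigma>0$ and $0<\alpha_0\le\sigma/(nR)$. Draw $a$ from $\gamma$. Set $s:=0$.

*Step 2:* Compute a global optimal solution $(x^s,y^s)$ of (2) for $\alpha=\alpha_s$.

*Step 3:* Set $\alpha_{s+1}:=\alpha_s/2$, $s:=s+1$, and go to Step 2.

A larger $\alpha_0$ adds at most $\lceil\log_2(\alpha_0nR/\sigma)\rceil$ stages at the beginning. Below, $C$ and $c$ denote positive absolute constants which may change from line to line. We allow distributions other than $\gamma$, since this also yields a tail estimate.

**Theorem 4.1.** *Assume (C), (MF) and (L). Let $\kappa=LR/\varepsilon\ge1$ and $\alpha_0\le\sigma/(nR)$. If $a$ has a law $\mu$ with $D(\mu\|\gamma)<\infty$, then*

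$$
\mathbb E\,N_\varepsilon(a)\le C\Big(\Phi(n,\kappa)+\big[\log(2+\Delta/\varepsilon)+D(\mu\|\gamma)\big]\log(2n\kappa)\Big).
$$

**Proof:** Put $T(a)=\frac\varepsilon2\lceil2v_0(a)/\varepsilon\rceil$. This Borel function takes at most $M=2+2\Delta/\varepsilon$ values. Among the pairs $(x,y)$ with $y\in Y$, $x\in\Psi_0(y,a)$ and $F(x,y)\le T(a)$, take the lexicographically smallest, and call its first component $X(a)$. For each fixed value of $T$ we are selecting from a compact-valued map with closed graph, so $X$ is Borel. Define

$$
\psi_s(z,t)=\min\Big\{1,\ \frac2\varepsilon\max\{0,\,v_{\alpha_s}(z)-t\}\Big\}.
$$

By Lemma 2.2, $\psi_s(\cdot,t)$ has the Lipschitz constant $\ell_s=2L/(\varepsilon\beta_s)$, and

$$
\psi_s(a+\beta_sX,T)=0\quad\text{for all }s.\tag{9}
$$

On the other hand, $T<v_0(a)+\varepsilon/2$ implies

$$
\psi_s(a,T)=1\quad\text{if stage }s\text{ fails}.\tag{10}
$$

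Let $G$ be standard normal and independent of $a$. For $W=X$ and for $W=0$ set

$$
\Theta_s^W(r)=\mathbb E\,\psi_s\big(a+\beta_s(W+\sqrt{2r}\,G),T\big)^2 .
$$

Apply Lemma 3.1 with $Z=a+\beta_sW$ and $\tau=2\beta_s^2r$, and substitute $t=2\beta_s^2r'$. Then $\ell_s^2t=8L^2r'/\varepsilon^2$ does not depend on $s$. Summation by means of Lemma 3.2 gives

$$
\sum_s\Big(\sqrt{\Theta_s^W(r)}-\sqrt{\Theta_s^W(0)}\Big)^2\le Q(r):=\frac{40}3\int_0^r\min\Big\{\frac{8L^2r'}{\varepsilon^2},1\Big\}\,\Gamma(r')\,\frac{dr'}{r'}.
$$

With (9) and (10) it follows that, for every $r>0$,

$$
\sum_s\Theta_s^X(r)\le Q(r),\qquad\mathbb E\,N_\varepsilon\le\sum_s\Theta_s^0(0)\le2\sum_s\Theta_s^0(r)+2Q(r).\tag{11}
$$

To connect these two inequalities we choose $r$ at random, so that the noise hides the shift $X$. The resulting noise distribution is known from differential privacy [3]. Let $r=R^2V/2$, where $V$ is independent of $(a,G)$ and is $\chi^2$-distributed with $n+1$ degrees of freedom. The density $q(z)$ of $\sqrt{2r}\,G$ is proportional to

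$$
\int_0^\infty v^{-1/2}\exp\Big(-\frac v2-\frac{\|z\|^2}{2R^2v}\Big)dv=\sqrt{2\pi}\,e^{-\|z\|/R}.
$$

Since $\|X\|\le R$, we have $q(z)\le e\,q(z-X)$. Therefore $\mathbb E\,\Theta_s^0(r)\le e\,\mathbb E\,\Theta_s^X(r)$ for every $s$, and (11) yields

$$
\mathbb E\,N_\varepsilon\le2(e+1)\,\mathbb E\,Q(R^2V/2).
$$

It remains to estimate the contributions of the terms of $\Gamma$ to $\mathbb E\,Q$. Put $\omega=n/\kappa^2$. After the substitution $r'=R^2u/n$, the first term contributes at most $Cn\,\Xi(\omega)$, where

$$
\begin{aligned}\Xi(\omega)&=\int_0^\infty\min\Big\{\frac u\omega,1\Big\}\log\Big(1+\frac1u\Big)\frac{du}u\\&=\frac{\log(1+\omega)}\omega+\log\Big(1+\frac1\omega\Big)+\int_\omega^\infty\log\Big(1+\frac1u\Big)\frac{du}u .\end{aligned}
$$

For $\omega\ge1$ this is at most $(2+\log(2\omega))/\omega$. For $\omega\le1$ it is at most $2+\log(2/\omega)+\frac12\log^2(2/\omega)$. In both cases $n\,\Xi(\omega)\le C\Phi(n,\kappa)$.

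The constant terms $\log M+D(\mu\|\gamma)$ are multiplied by at most

$$
C\,\mathbb E\big[1+\log(1+4\kappa^2V)\big]\le C\log(2n\kappa).
$$

The last term contributes at most $Cn(n+1)\alpha_0^2R^2/\sigma^2\le2C$, which is absorbed by the others. □

**Corollary 4.2.** *Assume (C), (MF) and (L), and consider the perturbed prototype algorithm.*

1. *Almost surely $v_{\alpha_s}(a)\to v_0(a)$, and every accumulation point of $\{(x^s,y^s)\}$ solves (2) for $\alpha=0$.*
2. *If $\Delta\le LR$ and $\kappa\ge1$, then $\mathbb E\,N_\varepsilon\le C\Phi(n,\kappa)$, and for all $t>0$*

$$
\mathbb P\Big(N_\varepsilon>C\big(\Phi(n,\kappa)+t\log(2n\kappa)\big)\Big)\le e^{-t}.\tag{12}
$$

**Proof:** By Theorem 4.1, almost surely $N_{1/k}$ is finite for all large $k$. With (4) and the closedness of the graph of $\Psi$, this gives the first assertion.

For the second one we use $\log(2+\kappa)\log(2n\kappa)\le C\Phi(n,\kappa)$. Indeed, for $n\le\kappa^2$ both factors are at most $C\sqrt n\log(2\kappa^2/n)$. For $n\ge\kappa^2$ they are at most $2\kappa$ and $C\kappa\log(2n/\kappa^2)$, respectively. Thus

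$$
\mathbb E_\mu N_\varepsilon\le C\big(\Phi(n,\kappa)+D(\mu\|\gamma)\log(2n\kappa)\big).
$$

The choice $\mu=\gamma$ gives the bound on the expectation. Suppose that the event in (12), with this constant $C$, had probability greater than $e^{-t}$. Conditioning $\gamma$ on it would give a law $\mu$ with $D(\mu\|\gamma)<t$, contradicting the last inequality. □

Estimate (12) supplies a termination criterion. Run more than $C(\Phi(n,\kappa)+t\log(2n\kappa))$ stages and keep the pair with the smallest value of $F$. With probability at least $1-e^{-t}$ it satisfies $F(x^s,y^s)\le v_0(a)+\varepsilon$. Moreover, $x^s$ is always $\alpha_sR^2$-optimal for the unregularized problem (1) at $(y^s,a)$.

**Remark 4.3.** Theorem 4.1 remains true if $\|x\|^2$ in (1) is replaced by a continuously differentiable function $\Omega(x,y)$ such that $\Omega(\cdot,y)-\|\cdot\|^2$ is convex and $\|\nabla_x\Omega\|\le2R$ at feasible points. Lemma 2.2 then holds with the shift $\alpha\nabla_x\Omega(x,y)$, and in the proof $X$ is taken as $\frac12\nabla_x\Omega$ at the selected pair.

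There is no analogous bound for the stages at which the regularized value is too small.

**Example 4.4.** Let $f=xy$, $K(y)=[-1,1]$, $F=x^2$ and $Y=\delta\mathbb Z\cap[-1,1]$ with $1/\delta\in\mathbb N$. For $a\in[-1,1]\setminus Y$ we have $v_0(a)=1$. But $v_\alpha(a)\le(\delta/4\alpha)^2\le1/16$ for all $\alpha\ge\delta$, and the number of such stages is unbounded as $\delta\to0$. □

## 5. Sharpness of the bound

The order (3) is attained already when the follower minimizes a linear function over a ball.

**Theorem 5.1.** *Let $n$, $L$, $R$ and $\varepsilon$ be given with $\kappa=LR/\varepsilon\ge96$. Let $\gamma$, $\alpha_0>0$ and $s^*\in\mathbb N$ be arbitrary. Take $m=n$ and*

$$
f(x,y)=y^Tx,\qquad g(x,y)=\|x\|^2-R^2 .
$$

*Then there are a closed ball $Y$ and a function $F\in C^\infty$ satisfying (L) with $\Delta\le LR$ such that at least $c\,\Phi(n,\kappa)$ stages $s\ge s^*$ each fail with $\gamma$-probability at least $1/8$.*

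These problems satisfy (C) and (MF). They also satisfy the conditions (CR) and (NE) of [5], since $\nabla_xg\neq0$ where $g=0$ and $\nabla^2_{yx}f$ is the unit matrix.

In the construction the leader desires an answer $w(y)$ from a finite set. This set is narrowed down by inspecting $y$ on finer and finer scales. Put $\eta=4\varepsilon/L=4R/\kappa$. A *step map* is a map on $\mathbb R^n$ that takes finitely many values and is locally constant outside a closed null set.

**Definition 5.2.** Let $A\subset\mathbb R^n$ be finite and nonempty, and let $d\ge1$ be an integer. A *$d$-cut* of $A$ consists of a step map $z\mapsto A[z]$, whose values are nonempty subsets of $A$, and of lattice periodic measurable sets $H_0,\dots,H_{d-1}\subseteq\mathbb R^n$ of density at least $1/7$, such that

$$
\|z-z'-2^kw\|\ge2^k\eta\quad\text{for all }0\le k<d,\ z\in H_k,\ z'\in\mathbb R^n,\ w\in A[z'].\tag{13}
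$$

Every such set $A$ admits zero successive $d$-cuts. It admits $j+1$ successive $d$-cuts if it has a $d$-cut all of whose values admit $j$ of them.

**Lemma 5.3.** *In the setting of Theorem 5.1, let $A\subset\{w:\|w\|\le R/2\}$ admit $j$ successive $d$-cuts. Then $Y$ and $F$ can be chosen as stated there so that $jd$ stages $s\ge s^*$ each fail with probability at least $1/8$.*

**Proof:** Start with $A_0(y)=A$. Suppose that $A_i$ is a step map whose values admit $j-i\ge1$ successive $d$-cuts, and fix a corresponding first cut for each value. For a large index $s$ define the step map

$$
A_{i+1}(y)=A_i(y)[\,y/\beta_s\,].
$$

For $0\le k<d$, let $E_{ik}$ be the set of all $a$ with the following two properties:

1. $A_i$ is constant on the closed ball of radius $\beta_{s-k}R$ about $a$;
2. $a/\beta_s$ belongs to the set $H_k$ of the cut of $A_i(a)$.

As $s\to\infty$, the probability of the first property tends to one. By the Riemann–Lebesgue lemma for periodic functions, that of the second one tends to a limit of at least $1/7$. Fix $s$ so large that $\gamma(E_{ik})>1/8$ for all $k$, and that the stages $s-k$ come after $s^*$ and after all stages used before.

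After $j$ steps, let $w(y)$ be the lexicographically smallest element of $A_j(y)$. Let $a\in E_{ik}$, and let $\beta=\beta_{s-k}=2^k\beta_s$ belong to the corresponding stage. Then

$$
\|a-y-\beta w(y)\|\ge\beta\eta\quad\text{for all }y\in\mathbb R^n.\tag{14}
$$

For $\|y-a\|\le\beta R$ this follows from (13), because $w(y)\in A_i(a)[y/\beta_s]$. For the other $y$ it follows from $\|w(y)\|\le R/2$ and $\eta\le R/2$.

The map $w$ is locally constant on an open set $O$ of full measure. Choose a compact set $O'\subset O$ with $\gamma(E_{ik}\cap O')\ge1/8$ for all $i,k$. Choose $\chi\in C^\infty(\mathbb R^n,[0,1])$ with compact support in $O$ and equal to one on $O'$, and let $Y$ be a ball containing this support. Let $\vartheta:\mathbb R\to[0,1]$ be smooth, equal to one near $0$ and to zero on $[1,\infty)$, with $|\vartheta'|\le2$. Put

$$
F(x,y)=2\varepsilon\Big(1-\chi(y)\,\vartheta\big(\|x-w(y)\|/\eta\big)\Big).
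$$

This function is smooth, $L$-Lipschitz in $x$, and has values in $[0,2\varepsilon]$.

Let $a\in E_{ik}\cap O'$. For $y=a$ every feasible point solves the unregularized lower level problem. The answer $w(a)$ then shows $v_0(a)=0$.

At the corresponding stage $\alpha=\beta/2$, suppose that $F(x_\alpha(y,a),y)<2\varepsilon$ for some $y\in Y$. Then $\|x_\alpha(y,a)-w(y)\|<\eta$. So $x_\alpha(y,a)$ is an interior point of the feasible ball and equals $(a-y)/\beta$. This contradicts (14). Hence $v_\alpha(a)=2\varepsilon$, and the stage fails. □

**Proof of Theorem 5.1:** We distinguish two cases.

*Case 1: $n\le(\kappa/48)^2$.* Here one ternary digit of the desired answer spoils a whole block of consecutive stages. Put $\rho=R/\sqrt n$ and

$$
d=1+\Big\lfloor\log_6\frac{\kappa}{48\sqrt n}\Big\rfloor\ge c\log\frac{2\kappa^2}n .
$$

Let $A$ consist of all vectors with coordinates $w_i=\rho\sum_{l=1}^d\xi_{il}3^{-l}$, where $\xi_{il}\in\{0,1\}$. They satisfy $\|w\|\le R/2$. Each cut fixes one digit, and in each coordinate we proceed in the order $l=d,\dots,1$.

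Suppose that $\xi_{il}$ is next. Let $b$ be the contribution to $w_i$ of the digits already fixed, and put $\lambda=3^{1-l}\rho$. All remaining vectors satisfy

$$
w_i\in b+\xi_{il}\lambda/3+\lambda\mathbb Z .
$$

Let $P=[0,\lambda/3)+\lambda\mathbb Z$. At the point $z'$, keep the vectors with $\xi_{il}=1$ if $z_i'\in P$, and those with $\xi_{il}=0$ otherwise. Since $3$ does not divide $2^k$, every vector kept satisfies

$$
z_i'+2^k(w_i-b)\notin P\quad\text{for all }k\ge0 .
$$

The set $H_k=\{z:z_i-2^kb\in[\lambda/12,\lambda/4]+\lambda\mathbb Z\}$ has density $1/6$. For $z\in H_k$, the left-hand side of (13) is at least

$$
\lambda/12\ge3^{1-d}\rho/12\ge2^{d-1}\eta .
$$

Thus $A$ admits $nd$ successive $d$-cuts. Lemma 5.3 gives $nd^2\ge c\,\Phi(n,\kappa)$ stages.

*Case 2: $n>(\kappa/48)^2$.* Here the same Euclidean length is used repeatedly, in subspaces of decreasing dimension. Put

$$
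\rho=12\eta,\qquad j_1=\lfloor(\kappa/96)^2\rfloor\ge1,\qquad j_2=\lfloor\log_2(n/j_1)\rfloor\ge2 .
$$

A *cube of order $q$* is a set $\{\rho q^{-1/2}\sum_{i=1}^q\pm e_i\}$, where the $e_i$ are orthonormal and all signs are free. Let $A$ be the Minkowski sum of $j_1$ cubes of order $2^{j_2}$ in mutually orthogonal subspaces. Its elements have norm $\rho\sqrt{j_1}\le R/2$. We show that a $1$-cut can halve the order of any one summand while leaving the others unchanged.

Let this summand have order $2q$. Put

$$
e_i^\pm=(e_{2i-1}\pm e_{2i})/\sqrt2,\qquad\lambda=\rho/\sqrt q,\qquad P=\lambda\big([-\tfrac12,\tfrac12)+2\mathbb Z\big).
$$

The component of $w$ in the plane of $e_{2i-1}$ and $e_{2i}$ is one of the four vectors $\pm\lambda e_i^+$, $\pm\lambda e_i^-$. At the point $z'$, keep $\pm\lambda e_i^-$ if $(e_i^+)^Tz'\in P$, and keep $\pm\lambda e_i^+$ otherwise. What remains of the summand is a cube of order $q$, and every vector kept satisfies

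$$
(e_i^+)^T(z'+w)\in P,\qquad i=1,\dots,q .
$$

Let $H_0$ be the set of all $z$ for which at least $q/8$ of the numbers $(e_i^+)^Tz$ have distance at least $\lambda/4$ from $P$. Each single number has this property on a set of density $1/4$. The density $\delta$ of $H_0$ therefore satisfies $1/4\le\delta+(1-\delta)/8$, that is $\delta\ge1/7$. For $z\in H_0$,

$$
\|z-z'-w\|\ge\frac\lambda4\sqrt{\frac q8}=\frac\rho{\sqrt{128}}\ge\eta .
$$

Thus $A$ admits $j_1j_2$ successive $1$-cuts. We have $j_1j_2\ge c\kappa^2\log(2+n/\kappa^2)$, which is at least $c\,\Phi(n,\kappa)$ in the present range of $n$. Lemma 5.3 completes the proof. □

Corollary 4.2 and Theorem 5.1 together answer the question of the introduction.

**Corollary 5.4.** *Let $\kappa=LR/\varepsilon\ge96$ and $\alpha_0\le\sigma/(nR)$, and let $a$ have the law $\gamma$. Then*

$$
c\,\Phi(n,\kappa)\le\sup\mathbb E\,N_\varepsilon(a)\le C\,\Phi(n,\kappa),
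$$

*where the supremum is taken over all problems with $n$ lower level variables that satisfy (C), (MF) and (L) with $\Delta\le LR$. The probability that stage $s$ fails does not tend to zero uniformly over this class as $s\to\infty$.*

## 6. Conclusions

After a small Gaussian perturbation of a convex lower level objective, the regularized follower serves the leader almost as well as a cooperative one at all but finitely many stages. Under the assumptions of Corollary 5.4, we have determined the worst-case expected number of exceptions up to absolute constants. Their positions cannot be bounded, so the guarantee applies to the best of sufficiently many stages and not to the last one.

Two questions remain open. The examples of Section 5 vary rapidly with $y$, and classes of data with controlled dependence on $y$ may allow smaller bounds. Moreover, our estimates use global optimality at each stage, and we do not know whether a comparable count holds for the points computed by a bundle algorithm.
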